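# A Log-Star Limit on Estimating the Target Weight in Least-Squares Adaptive Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive transfer combines source predictors and a target predictor with convex weights. For the least-squares version of Adaptive Signature Transfer (AdaST), Li et al. (2026) show that the target weight converges at rate $n^{-1/2}$ in the target sample size $n$ when the number $S$ of sources is fixed. We ask how accurately any method can estimate this weight as $S$ grows. We work in the Gaussian linear model with subspaces of fixed rank, bounded parameters, a well-conditioned discrepancy matrix, $n\ge CS^2$, and at least $n$ observations per source. The worst-case error of AdaST is of order $\sqrt{S/n}$. The minimax error is of order $\sqrt{S/n}\,\exp(-\Theta(\log^*S))$, where $\log^*S$ is the number of times the logarithm must be applied to bring $S$ down to one. Thus AdaST can be improved by an unbounded factor, but not by a factor of $\log S$, $\log\log S$, or any other fixed iterate of the logarithm. The lower bound hides one bit behind layers of nonnegativity constraints. The upper bound simulates projected gradient descent from a single noisy gradient.

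## 1 Introduction

Probes of hidden states can flag unreliable outputs of large language models, but each new domain needs its own labels. AdaST (Li et al., 2026) reduces this cost by combining detectors from $S$ source domains with one detector fitted on the target domain. The weights are nonnegative, sum to one, and are learned by cross-fitting.

These weights also serve as a diagnostic. Li et al. plot the target weight $w_T$ and the source weight $1-w_T$ to describe how much a domain borrows from the others. For a least-squares analogue of the method, their Theorem 1 gives $\mathbb E|\widehat w_T-w_T^\star|=O(n^{-1/2})$, where $w^\star$ is the population-optimal weight vector.

That theorem holds $S$ fixed, and its proof bounds one coordinate by the error of the whole vector. This step looks wasteful. One coefficient of an unconstrained regression can be estimated at rate $n^{-1/2}$ even in growing dimension (Chang et al., 2023). For familiar nonsmooth functionals, polynomial approximation still improves on the plug-in estimator by a power of a logarithm (Cai & Low, 2011). We therefore ask:

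*With many source domains, how much easier is it to learn the target weight than to learn all the weights?*

We show that, in the worst case over a well-conditioned Gaussian model with $n\ge CS^2$, it is easier only by a factor exponential in $\log^*S$. The reason is that the nonnegativity constraints can act as a deep network. One layer of constraints can exponentiate the effective noise level while reducing the signal by only a constant factor. After about $\log^*S$ layers, the data reveal almost nothing about a signal that still moves $w_T^\star$.

Our contributions, all for the model of Section 2.1 with $n\ge CS^2$ and at least $n$ observations per source, are the following.

1. We prove that every estimator of $w_T^\star$ has worst-case error at least of order $(c_0\gamma)^{\log^*S}\sqrt{S/n}$. Here $\gamma\in(0,1)$ bounds the distance of the discrepancy matrix from the identity, and $c_0$ is an absolute constant.
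2. We construct an estimator with error at most of order $\gamma^{(1-o(1))\log^*S}\sqrt{S/n}$. The dependence on $\log^*S$ is therefore real.
3. We show that the worst-case error of the AdaST weight is of exact order $\sqrt{S/n}$.

### 1.1 Related Work

**Stacking and Transfer Weights.** Cross-validated combination of predictors goes back to Wolpert (1992) and Breiman (1996). Its theory mostly concerns prediction, including the rate $S/n$ for convex aggregation when $S\le\sqrt n$ (Tsybakov, 2003) and the gain from stacking nested models (Chen et al., 2023). Chakraborty & Maity (2026) study the cost of adaptation in multi-source transfer, and Canen & Song (2025) develop inference for simplex-valued weights. We study the minimax error of one weight as the number of predictors grows.

**Nonsmooth Functional Estimation.** Lepski et al. (1999) and Cai & Low (2011) estimate norms by polynomial approximation and prove lower bounds with moment-matched priors. On our scale, the rate of Cai and Low for a sum of $S$ absolute values is $\sqrt{S/(n\log S)}$. Koch et al. (2026) find a logarithmic gain for optimal policy values. Koltchinskii & Zhilova (2021), following Nemirovski, prove lower bounds over whole smoothness classes using functionals built from exponentially large packings. Our functional is one coordinate of a well-conditioned quadratic program, and our lower bound exceeds the Cai–Low rate. We build on their use of two composite hypotheses. We also use bounded indistinguishability (Bogdanov et al., 2016) and the idea that a symmetric network with weak feedback imitates a feedforward one (Xie & Seung, 2003).

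**Reductions Between Statistical Models.** Band-limited deconvolution kernels are classical (Stefanski & Carroll, 1990). Lou et al. (2024; 2025) use signed kernels to transform one statistical model into another, and remove the negative part at a cost in total variation. Our upper bound also starts from a signed kernel. We make it nonnegative by adding a small heavy-tailed perturbation to the hidden parameter. The transformation is then exact, which allows us to iterate it.

## 2 Method

### 2.1 Transfer Weights in the Least-Squares Model

We use the model of Li et al. (2026) with Gaussian noise. Let $d=S+1$, and identify the target index $T$ with $d$. Domain $s$ supplies $n_s$ independent observations of
$$y=x^\top\theta_s^\star+\varepsilon,\qquad x\sim\mathcal N(0,\Sigma_s),\quad \varepsilon\sim\mathcal N(0,\sigma_s^2),$$
with $\varepsilon$ independent of $x$. The domains are independent, and $n=n_T$.

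Each domain has a known matrix $U_s\in\mathbb R^{D\times k}$ with orthonormal columns. Its population predictor is $\theta_s^\circ=U_s(U_s^\top\Sigma_sU_s)^{-1}U_s^\top\Sigma_s\theta_s^\star$. With $\Delta$ the probability simplex in $\mathbb R^d$, define
$$Q=[\theta_1^\circ-\theta_T^\star,\dots,\theta_d^\circ-\theta_T^\star],\qquad \overline H=Q^\top\Sigma_TQ,\qquad w^\star=\arg\min_{w\in\Delta}w^\top\overline Hw .$$

AdaST fits each predictor by least squares in its subspace. It splits the target sample into two folds whose sizes differ by at most one. For target observation $i$, let $\widehat r_i\in\mathbb R^d$ list the $d$ predictions minus $y_i$, with the target predictor fitted on the other fold. Then
$$\widehat w\in\arg\min_{w\in\Delta}w^\top\widehat Gw,\qquad \widehat G=\frac1n\sum_i\widehat r_i\widehat r_i^\top .$$

Fix $k\ge1$, $\kappa\ge2$ and $\gamma\in(0,1)$. Let $\mathcal P$ contain all such models, in any dimension $D$, for which
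$$\kappa^{-1}I\preceq\Sigma_s\preceq\kappa I,\qquad \|\theta_s^\star\|\le\kappa,\qquad \sigma_s\le\kappa,\qquad \|\overline H-I\|\le\gamma .$$
Unmarked norms are Euclidean or operator norms. The last condition bounds the condition number of $\overline H$ and fixes the scale of the responses. The minimax error is
$$\mathfrak M=\inf_{\widetilde w_T}\ \sup_{\mathcal P}\ \mathbb E|\widetilde w_T-w_T^\star| ,$$
where the estimator may use all samples, the matrices $U_s$, the constants $k,\kappa,\gamma$, and independent randomization.

### 2.2 Simulated Gradient Descent

Let $\Pi$ be the Euclidean projection onto $\Delta$. The map $w\mapsto\Pi(w-\overline Hw)$ contracts toward $w^\star$ by the factor $\gamma$. Running it with a noisy gradient creates bias, because $\Pi$ is nonlinear. Our estimator instead maintains a very noisy Gaussian observation of a nearly noiseless iterate.

We first compute a pilot $w^0$ by AdaST and use fresh data to obtain a nearly Gaussian observation of the gradient at $w^0$. We then apply a randomized map that converts a Gaussian observation of $u$ into a Gaussian observation of a point close to $\Pi(u)$. Each application exponentiates the noise level.

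Only one coordinate of the last iterate is needed, so the final noise can be much larger than $n^{-1/2}$ and still be negligible next to $\sqrt{S/n}$. This permits almost $\log^*S$ iterations. Appendix C gives the full estimator.

## 3 Asymptotic Analysis

### 3.1 Risk Analysis

Put $\operatorname{tow}(0)=1$, $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$, and $\log^*x=\min\{j\ge0:\operatorname{tow}(j)\ge x\}$.

**Theorem 1 (Minimax error of the target weight).** *There are an absolute constant $c_0\in(0,1)$ and a constant $C=C(k,\kappa,\gamma)$ with the following property. If $S\ge1$, $n\ge CS^2$, and $n_s\ge n$ for all $s$, then*
$$\frac1C\,(c_0\gamma)^{\log^*S}\sqrt{\frac Sn}\ \le\ \mathfrak M\ \le\ C\,\gamma^{\log^*S-\log^*\log^*S}\sqrt{\frac Sn},$$
*whereas the AdaST weight satisfies*
$$\frac1C\sqrt{\frac Sn}\ \le\ \sup_{\mathcal P}\mathbb E|\widehat w_T-w_T^\star|\ \le\ C\sqrt{\frac Sn}.$$
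*The lower bound on $\mathfrak M$ holds for arbitrary source sample sizes. It also holds if the estimator is given every $\Sigma_s$, $\sigma_s$ and $\theta_s^\circ$, including those of the target.*

Appendices B, C and D contain the proof. In this range of sample sizes, a uniform $n^{-1/2}$ rate is attainable exactly when $S$ stays bounded. When $n=\lceil CS^2\rceil$, the best possible rate is $n^{-1/4-o(1)}$. The ratio between the worst-case error of AdaST and $\mathfrak M$ tends to infinity with $S$, but more slowly than every fixed iterate of the logarithm.

### 3.2 Hard Instances

The lower bound uses a tree of source domains. Each node receives a hidden sign and encodes it in a random vector $u$ with independent coordinates. The two possible coordinate laws have the same characteristic function on $[-1,1]$ but different values of $\mathbb Eu_+$.

A Hadamard transform spreads $u$ across the children, and a sine function turns the transformed coordinates into biases for their signs. Small sets of children then have exactly the same joint law under both signs. One layer of nonnegative weights nevertheless recovers the parent's sign on average, by inverting the transform and summing positive parts. The target weight sits at the root.

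## 4 Conclusion

In the well-conditioned Gaussian model with $n\ge CS^2$ and at least $n$ observations per source, the target weight is almost as hard to estimate as the whole weight vector. The worst-case error of AdaST can be reduced by a factor $\exp(\Theta(\log^*S))$ and no more. The improvement appears only at enormous $S$, so our estimator shows that the lower bound has the right form and is not a practical proposal. We determine the base of the exponential only up to the constant $c_0$. The exact base, the range $S\gg\sqrt n$, and the logistic version of AdaST remain open.

## AI Use Statement

This paper, including its proofs, was written by an AI system. It reports no numerical experiments.

## A Additional Lemmas

Constants $c,C>0$ may depend on $k,\kappa,\gamma$ and may change between lines. Limits and $O_P$ statements refer to $S\to\infty$, uniformly over the permitted sample sizes. We write $P=I-\mathbf1\mathbf1^\top/d$. The letter $Z$, with any decoration, denotes a standard Gaussian variable or vector.

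We use three standard facts.

- **(F1)** The sample second moment of $m\ge d$ independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^d$ satisfies $\mathbb E\|\widehat\Sigma-\Sigma\|^2\le C\|\Sigma\|^2d/m$ (Vershynin, 2018, Theorem 4.6.1).
- **(F2)** An $n\times d$ standard Gaussian matrix with $d\le n$ has norm at most $3\sqrt n$, except with probability at most $e^{-n/2}$ (Davidson & Szarek, 2001).
- **(F3)** If $W$ is a $k\times k$ Wishart matrix with $m\ge k$ degrees of freedom and scale $\Sigma\succ0$, then $a^\top\Sigma^{-1}a/a^\top W^{-1}a\sim\chi^2_{m-k+1}$ for fixed $a\ne0$ (Muirhead, 1982, Theorem 3.2.12).

**Lemma 1 (Stability).** *Let $F$ be quadratic with Hessian $\succeq\lambda I\succ0$, and let $F'$ be differentiable. Suppose $w$ and $w'$ minimize $F$ and $F'$ on a closed convex set $\mathcal K$. Then*
$$\|w-w'\|\le\lambda^{-1}\|\nabla F(w')-\nabla F'(w')\| .$$
*If $\mathcal K=\Delta$, the gradient difference may be multiplied by $P$. Also, $F(u)-F(w)\ge\frac\lambda2\|u-w\|^2$ for $u\in\mathcal K$.*

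**Proof.** The first-order conditions at $w$ and $w'$ give
$$\lambda\|w'-w\|^2\le\langle\nabla F(w'),w'-w\rangle\le\langle\nabla F(w')-\nabla F'(w'),w'-w\rangle .$$
On $\Delta$ we have $w'-w=P(w'-w)$. The last claim follows by expanding $F$ at $w$. ∎

For target fold $f$, let $\Xi_f$ have as columns the errors $\xi_s=\widehat\theta_s-\theta_s^\circ$ of the predictors evaluated on that fold. Put $E_f=Q+\Xi_f$. Then $\widehat r_i=E_f^\top x_i-\varepsilon_i\mathbf1$, so
$$\widehat G=\widehat H-\widehat g\mathbf1^\top-\mathbf1\widehat g^\top+\widehat\sigma^2\mathbf1\mathbf1^\top,$$
where $\widehat H$, $\widehat g$ and $\widehat\sigma^2$ are the sample averages of $E_f^\top x_ix_i^\top E_f$, $\varepsilon_iE_f^\top x_i$ and $\varepsilon_i^2$. Thus $\widehat w$ minimizes $\frac12w^\top\widehat Hw-\widehat g^\top w$ on $\Delta$.

**Lemma 2 (Out-of-fold errors).** *If $n_s\ge n\ge Cd$, then $\mathbb E\|\xi_s\|^2\le C/n$. Each of the following is at most $Cd/n$:*
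$$\mathbb E\min\{1,\|\widehat H-\overline H\|^2\},\qquad \mathbb E\|\widehat g\|^2,\qquad \mathbb E\|\widehat w-w^\star\|^2 .$$

**Proof.** We follow the finite-sample argument of Li et al. (2026) and track $d$. In domain $s$, the residual $y-x^\top\theta_s^\circ$ is Gaussian, is independent of $U_s^\top x$, and has variance at most $C$. Let $\Psi_s$ be this variance times $(U_s^\top\Sigma_sU_s)^{-1}$. A fit on $m$ observations has $\mathbb E\|\xi_s\|^2=\operatorname{tr}\Psi_s/(m-k-1)$. Hence $\mathbb E\|\Xi_f\|_F^2\le Cd/n$.

The matrix $\Xi_f$ is independent of fold $f$, which gives the bound on $\widehat g$. If $\|\Xi_f\|_F\le1$, then $\|E_f^\top\Sigma_TE_f-\overline H\|\le C\|\Xi_f\|_F$, and (F1) applies conditionally to the vectors $E_f^\top x_i$. The complementary event has probability at most $Cd/n$. This proves the bound on $\widehat H$. Finally, Lemma 1 gives
$$\|\widehat w-w^\star\|\le\min\big\{\sqrt2,\ (\|\widehat H-\overline H\|+\|\widehat g\|)/(1-\gamma)\big\}.\qquad∎$$

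**Lemma 3 (Realizing a quadratic program).** *Let $H$ be symmetric with $\|H-I\|\le\gamma/10$, and let $\|g-\mathbf1/d\|\le\gamma/(10\sqrt d)$. There is a model in $\mathcal P$, with $\Sigma_s=I$ and $\sigma_s=1$, whose weight vector $w^\star$ minimizes $\frac12w^\top Hw-g^\top w$ on $\Delta$. The matrices $U_s$, the source laws, and all $\theta_s^\circ$ do not depend on $g$. Moreover, $\theta_T^\star=\theta_0+(H^{-1/2}g,0)$ with $\theta_0$ not depending on $g$.*

**Proof.** Work in $\mathbb R^d\times\mathbb R^k$. Let $h_s$ be column $s$ of $H^{1/2}$, and put $\mu=H^{-1/2}(g-\mathbf1/d)$. Set
$$\theta_s^\star=(h_s-h_d,\ e_1)\quad(s\le S),\qquad \theta_T^\star=(\mu-h_d,\ e_1).$$
These vectors have norm at most $2$. Let $U_T$ span $\{0\}\times\mathbb R^k$. For $s\le S$, let $U_s$ span $\theta_s^\star,(0,e_2),\dots,(0,e_k)$. Then $\theta_s^\circ=\theta_s^\star$ for the sources, and $\theta_T^\circ=(0,e_1)$.

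The last $k$ rows of $Q$ vanish, and its first $d$ rows form $H^{1/2}-\mu\mathbf1^\top$. This matrix is within $0.21\gamma$ of $I$, so $\|\overline H-I\|\le\gamma$. On $\Delta$,
$$w^\top\overline Hw=\|H^{1/2}w-\mu\|^2=w^\top Hw-2g^\top w+\text{constant}.\qquad∎$$

Let $J$ be the probability density proportional to $(\sin(x/10)/x)^{10}$. It has a finite eighth moment. Its characteristic function $\widehat J$ is a multiple of the tenfold convolution of the indicator of $[-1/10,1/10]$. Thus $\widehat J$ is nonnegative, eight times continuously differentiable, and zero outside $(-1,1)$.

**Lemma 4 (Band-limited densities).**

*(a) For $b=\pm1$, the function $\nu_b(x)=(1-b\cos2x)J(x)$ is a symmetric probability density. The two characteristic functions agree on $[-1,1]$, and $\mathbb E_{\nu_+}u_+>\mathbb E_{\nu_-}u_+$.*

*(b) For $\sigma\ge1$, there is a real function $J_\sigma$ with integral one such that $J_\sigma*\mathcal N(0,\sigma^2)=J$ and $\int|J_\sigma(x)|(1+|x|)^5dx\le Ce^{\sigma^2}$, with $C$ absolute.*

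**Proof.** For (a), we have $\widehat\nu_b(t)=\widehat J(t)-\frac b2[\widehat J(t-2)+\widehat J(t+2)]$, which equals $\widehat J(t)$ on $[-1,1]$. Since $\pi|u|=\int(1-\cos tu)t^{-2}dt$,
$$\mathbb E_{\nu_+}|u|-\mathbb E_{\nu_-}|u|=\frac2\pi\int\widehat J(t-2)\,t^{-2}dt>0 .$$
By symmetry, $\mathbb Eu_+=\mathbb E|u|/2$.

For (b), take the inverse Fourier transform of $\widehat J(t)e^{\sigma^2t^2/2}$. This function is supported in $[-1,1]$, and it and its first eight derivatives are bounded by $Ce^{\sigma^2}$. Integration by parts gives $|J_\sigma(x)|\le Ce^{\sigma^2}(1+|x|)^{-8}$. ∎

**Lemma 5 (Exact simulation of a Lipschitz map).** *There is an absolute constant $C_1\ge1$ with the following property. Let $\phi:\mathbb R\to\mathbb R$ be 1-Lipschitz, let $\sigma\ge\epsilon>0$, and let $\sigma'\ge C_1\epsilon e^{2\sigma^2/\epsilon^2}$. A single Markov kernel maps $\mathcal N(\mu,\sigma^2)$, for every $\mu$, to the law of*
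$$\phi(\mu+\epsilon V)+\epsilon V'+\sigma'Z .$$
*Here $V,V',Z$ are independent, $V$ has density $J$, and $V'$ has density $f(x)=\frac32(1+|x|)^{-4}$. Both $V$ and $V'$ have finite variance.*

**Proof.** Rescale so that $\epsilon=1$, and write $s=\sigma'$. Let $p(y)=\mathbb Ef(y-sZ)$. The inequality $f(y+h)\le(1+|h|)^4f(y)$ also holds for $p$, and it implies $p(y)\ge\frac12(1+s)^{-4}f(y)$.

We have $|p'(y)|\le s^{-1}\mathbb E[|Z|f(y-sZ)]$. The event $|Z|\le\sqrt s$ contributes at most $s^{-1/2}p(y)$. Its complement contributes at most
$$2s^{-1}(1+s)^4\,\mathbb E\big[|Z|(1+s|Z|)^4\,\mathbf 1\{|Z|>\sqrt s\}\big]\,p(y)\le Cs^{-1/2}p(y).$$
Consequently,
$$|p(y+h)-p(y)|\le Cs^{-1/2}(1+|h|)^5p(y). \tag{1}$$

Define
$$K(y,y')=\int J_\sigma(a)\,p\big(y'-\phi(y+a)\big)\,da .$$
It integrates to one in $y'$. Since $|\phi(y+a)-\phi(y)|\le|a|$, inequality (1) and Lemma 4(b) give
$$K(y,y')\ge p(y'-\phi(y))\,\big(1-Cs^{-1/2}e^{\sigma^2}\big)\ge0$$
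when $C_1$ is large. Thus $K$ is a Markov kernel. Finally,
$$\mathbb EK(\mu+\sigma Z,y')=\int J(a)\,p\big(y'-\phi(\mu+a)\big)\,da,$$
which is the claimed density. ∎

**Lemma 6 (Exact simulation of an approximate projection).** *Let $d\ge2$, $\sigma\ge\epsilon>0$, and $\sigma'\ge C_1\epsilon e^{4\sigma^2/\epsilon^2}$. A single Markov kernel maps $\mathcal N(u,\sigma^2I_d)$, for every $u$, to the law of $u'+\sigma'Z$, where $u'$ is independent of $Z$ and*
$$\mathbb E\|u'-\Pi(u)\|^2\le C\big(\epsilon^2d+\sigma'^2\sqrt d\log d\big).$$

**Proof.** Adding and subtracting an independent $\mathcal N(0,\sigma^2I)$ vector produces independent $Y,Y'\sim\mathcal N(u,2\sigma^2I)$. We estimate the projection threshold from $Y$ and apply Lemma 5 to $Y'$.

Write $\Pi(u)=(u-\tau\mathbf1)_+$ and $\Pi(Y)=(Y-\tau_0\mathbf1)_+$. The threshold is monotone in each coordinate and commutes with adding a constant. Therefore $|\tau_0-\tau|\le\|Y-u\|_\infty$, and $\mathbb E(\tau_0-\tau)^2\le C\sigma^2\log d$.

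With $\rho=\sqrt2\sigma/\epsilon$, put
$$F(t)=\sum_i\mathbb E(u_i+\epsilon V-t)_+,\qquad \widehat F(t)=\sum_i\int J_\rho(a)(Y_i+\epsilon a-t)_+\,da .$$
Then $\mathbb E\widehat F=F$. We claim that $e=\sup_t|\widehat F(t)-F(t)|$ satisfies $\mathbb Ee^2\le C\sigma'^2d$.

Symmetrize the process $\sum_i(Y_i-t)_+$ with an independent copy $Y^*$ and random signs. Use the identity
$$(Y_i-t)_+-(Y_i^*-t)_+=(Y_i-Y_i^*)\int_0^1\mathbf 1\{Y_i^*+z(Y_i-Y_i^*)>t\}\,dz .$$
For fixed $z,Y,Y^*$, the signed sum over $i$ is a partial sum in a fixed order. Doob's inequality therefore bounds the second moment of the centered supremum by $4\mathbb E\|Y-Y^*\|^2=16\sigma^2d$. Since $\sigma\|J_\rho\|_1\le C\sigma'$, the claim follows.

Let $\widehat\tau$ be the smallest solution of
$$\widehat F(t)-1=\sqrt d\,(t-\tau_0).$$
It exists because $\widehat F$ is continuous and differs from $\sum_i(Y_i-t)_+$ by a bounded amount. Apply Lemma 5 independently to each coordinate of $Y'$, with $\phi(x)=(x-\widehat\tau)_+$. The output has the required form, with
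$$u'=X+\epsilon\mathbf V',\qquad X=(u+\epsilon\mathbf V-\widehat\tau\mathbf1)_+ ,$$
where $\mathbf V,\mathbf V'$ have independent coordinates and are independent of $Y$.

The inequality $(a_+-b_+)^2\le(a_+-b_+)(a-b)$ gives
$$\|X-\Pi(u)\|^2\le\epsilon^2\|\mathbf V\|^2+2(\tau-\widehat\tau)(\mathbf1^\top X-1).$$
Given $Y$, the mean of $\mathbf1^\top X-1$ is $F(\widehat\tau)-1=\sqrt d(\widehat\tau-\tau)+e'$, where $|e'|\le\sqrt d|\tau-\tau_0|+e$. Completing the square bounds the conditional mean of the last term in the display by $e'^2/(2\sqrt d)$. Taking expectations proves the lemma. ∎

## B Proof of the Lower Bound in Theorem 1

### B.1 Layered Quadratic Programs

For symmetric $M$ with $\|M\|\le1/2$, let $x(M,g)$ minimize $\frac12x^\top(I-M)x-g^\top x$ over $x\ge0$. Lemma 1 shows that this vector is 2-Lipschitz in $g$. In particular, $\|x(M,g)\|\le2\|g\|$.

We repeatedly attach new variables $z$ by passing to
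$$M'=\begin{pmatrix}M&\beta B^\top\\ \beta B&0\end{pmatrix},\qquad \|B\|\le1,\quad \beta\le1/20 .$$
Assume $\|M'\|\le1/2$. Write $(x,z)=x(M',(g,g'))$, $x^0=x(M,g)$ and $z^0=(\beta Bx^0+g')_+$. Minimizing in each group of variables gives $x=x(M,g+\beta B^\top z)$ and $z=(\beta Bx+g')_+$. Hence $\|z-z^0\|\le2\beta^2\|z\|$, and
$$\|x-x^0\|\le2\beta\|z\|,\qquad \|z-z^0\|\le4\beta^2\|z^0\| . \tag{2}$$

The densities $\nu_\pm$ have the same moments through order six. Define the absolute constants
$$\eta=\tfrac14(\mathbb E_{\nu_+}u_+-\mathbb E_{\nu_-}u_+),\qquad K=(\mathbb Eu^2)^{1/2}+\eta,\qquad K_0=(2K/\eta)^2 .$$
Choose $R\ge1$, and then an integer $r\ge2$, so that
$$\frac{(15\,\mathbb Eu^6)^{1/2}}{6R^2}\le\frac\eta4,\qquad R\sqrt{\frac{K_0}r}\le\frac\eta4 .$$
Set $\beta=c_1\gamma$, where the absolute constant $c_1\le1/20$ satisfies $4c_1^2K\le\eta/2$ and $6\eta c_1\le R$.

A *block* consists of a matrix $M$, two priors $\pi^\pm$ on $g$, a unit vector $a$, a center $\mu$, and an amplitude $\lambda>0$. Its output is $O=(a^\top x(M,g)-\mu)/\lambda$. We require
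$$\mathbb E_{\pi^b}O=b,\qquad \mathbb E_{\pi^b}O^2\le K_0,\qquad |\mu|\le(K/\eta)\lambda . \tag{3}$$
The level-zero block has one variable, with $M=0$, $g=1+b$ and $a=\mu=\lambda=1$. It satisfies (3).

### B.2 Adding One Layer

Suppose the level-$(t-1)$ block satisfies (3). Let $L=L_t$ be a power of two, and put $m=L^2$. Let $W$ be the normalized Sylvester Hadamard matrix of order $m$. It is symmetric and orthogonal, with entries $\pm1/L$.

Take $rm$ copies of the previous block, indexed by $(j,l)\in[m]\times[r]$. Attach $m$ new variables $z$ using
$$Bx=W\Big(r^{-1/2}\sum_l a_{t-1}^\top x^{jl}\Big)_{j\le m},\qquad g'=-\beta\sqrt r\,\mu_{t-1}W\mathbf1 .$$
Here $BB^\top=I$. Let $a_t$ equal $m^{-1/2}$ on the new variables and zero elsewhere. When variables are grouped by level, $M_t$ is block tridiagonal. Its diagonal blocks vanish and its off-diagonal blocks have norm at most $\beta$. Thus $\|M_t\|\le2\beta$ at every depth.

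The prior $\pi_t^b$ is generated as follows.

1. Draw $u\sim\nu_b^{\otimes m}$, and set $v=Wu$ and $\vartheta_j=\sin(v_j/R)$.
2. Given $u$, draw independent signs $b_{jl}$ with means $\vartheta_j$.
3. Independently draw the linear term of copy $(j,l)$ from $\pi_{t-1}^{b_{jl}}$.

We now choose $\mu_t,\lambda_t$ so that (3) holds. Let $O_{jl}$ be the outputs of the copies before $z$ is attached, and put $\overline O_j=r^{-1}\sum_lO_{jl}$. With $\Lambda=\beta\sqrt r\lambda_{t-1}/R$, we have $z^0/\Lambda=(WR\overline O)_+$.

For a random vector $X\in\mathbb R^m$, write $[X]=(\mathbb E\|X\|^2/m)^{1/2}$. Given $u$, the $O_{jl}$ are independent with means $\vartheta_j$ and second moments at most $K_0$. Hence $[R\overline O-R\vartheta]\le\eta/4$. Symmetry, Khintchine's inequality and Jensen's inequality give $\mathbb Ev_j^6\le15\,\mathbb Eu^6$. Since $|R\sin(x/R)-x|\le|x|^3/(6R^2)$, we obtain $[R\vartheta-v]\le\eta/4$.

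As $Wv=u$, it follows that $[z^0/\Lambda-u_+]\le\eta/2$, and so $[z^0/\Lambda]\le K$. By (2),
$$[z/\Lambda-u_+]\le\eta/2+4\beta^2K\le\eta .$$
The average $\bar z=\mathbf1^\top z/(m\Lambda)$ therefore has second moment at most $K^2$ under both priors. Its two means differ by $2\eta_t$ for some $\eta_t\in[\eta,3\eta]$. Define
$$\lambda_t=\eta_t\Lambda\sqrt m,\qquad \mu_t=\tfrac12\Lambda\sqrt m\,(\mathbb E_+\bar z+\mathbb E_-\bar z).$$
Since $a_t^\top(x,z)=\Lambda\sqrt m\,\bar z$, all three requirements in (3) hold with the same constants.

Let $N_t=\prod_{j\le t}rL_j^2$ be the number of level-zero variables. The total number of variables is at most $N_t\big(1+\sum_{j\le t}1/(rN_{j-1})\big)\le2N_t$. The recursion $\lambda_t=(\eta_t\beta/R)\sqrt{rm}\,\lambda_{t-1}$ gives
$$(\eta\beta/R)^t\sqrt{N_t}\le\lambda_t\le2^{-t}\sqrt{N_t}. \tag{4}$$
Also $\|g'\|^2\le Crm\lambda_{t-1}^2\le C4^{-t}N_t$. Summing over levels shows that $\|g\|^2\le CN_t$ throughout the support of both priors.

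### B.3 Hiding the Sign

Let $L_1$ be the least power of two with $2^{L_1}\ge4er$, and put $\varsigma=4erL_1$. Let $\mathsf P_t^b$ be the law of $g+\varsigma Z$ when $g\sim\pi_t^b$. Write $\delta_t=\operatorname{TV}(\mathsf P_t^+,\mathsf P_t^-)$. Then $\delta_0\le1/\varsigma$. We claim that
$$\delta_{t-1}\le\frac1{4erL_t}\quad\Longrightarrow\quad\delta_t\le4^{-L_t}. \tag{5}$$

Put $\overline{\mathsf P}=(\mathsf P_{t-1}^++\mathsf P_{t-1}^-)/2$ and $\mathsf D=(\mathsf P_{t-1}^+-\mathsf P_{t-1}^-)/2$, so that $\|\mathsf D\|_1=\delta_{t-1}$. Given $u$, the observations from the copies have product law $\bigotimes_{j,l}(\overline{\mathsf P}+\vartheta_j\mathsf D)$. The observations of $g'$ carry no information. Expanding the product gives
$$\delta_t\le\frac12\sum_{\mathcal I\subseteq[m]\times[r]}\delta_{t-1}^{|\mathcal I|}\ \Big|(\mathbb E_+-\mathbb E_-)\prod_{(j,l)\in\mathcal I}\vartheta_j\Big| .$$

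The product of sines is a linear combination of functions $e^{\mathrm i\langle\omega,u\rangle}$ with $\|\omega\|_\infty\le|\mathcal I|/(RL)$. By Lemma 4(a), every term with $|\mathcal I|\le L$ vanishes. Therefore
$$\delta_t\le\sum_{i>L}\binom{rL^2}{i}\delta_{t-1}^i\le\sum_{i>L}(erL\delta_{t-1})^i\le4^{-L},$$
which proves (5).

Take $S$ large, and let $L^*\ge L_1$ be the least power of two that is at least $\log_2S$. Set $L_{t+1}=\min\{2^{L_t},L^*\}$, and stop at the first $q$ with $L_q=L^*$. Since $4^{-L_t}\le1/(4erL_{t+1})$, implication (5) applies at every level. Since $L_t\ge\min\{\operatorname{tow}(t),L^*\}$, we obtain
$$q\le\log^*S,\qquad N_q\le(rL^{*2})^{\log^*S}=S^{o(1)},\qquad \delta_q\le S^{-2}. \tag{6}$$

### B.4 The Target Weight

Put $p=\lfloor\gamma^2d/(8000N_q)\rfloor$, and take $2p$ independent level-$q$ blocks. Let $\iota_i=1$ for $p$ of them and $\iota_i=-1$ for the others. Under hypothesis $b$, draw block $i$ from $\pi_q^{b\iota_i}$. Attach one scalar $z$, which will be the target coordinate, with
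$$Bx=(2p)^{-1/2}\sum_i\iota_i\,a_q^\top x^i,\qquad g'=0 .$$
Denote the resulting program by $(M,g)$. It has $d_0\le\gamma^2d/1000$ variables, with $\|M\|\le2\beta\le\gamma/10$ and $\|g\|\le C\sqrt d$.

The centers cancel because $\sum_i\iota_i=0$. By (3) and Chebyshev's inequality,
$$z^0=\Gamma\,(b_++o_P(1)),\qquad \Gamma:=\beta\lambda_q\sqrt{2p}\ge c\,(c_0\gamma)^{\log^*S}\sqrt S, \tag{7}$$
where $c_0=\eta c_1/R$ and the bound uses (4) and (6). By (2), $|z-z^0|\le z^0/100$.

It remains to impose the constraint that the weights sum to one. The mean $m_0=\mathbb E\,\mathbf1^\top x^0$ is the same under both hypotheses, since each uses $p$ blocks of each sign. Each block has total mass at most $CN_q$. Hence $m_0\le Cd$ and
$$\mathbf1^\top x^0-m_0=O_P(\sqrt{N_qd}).$$

Add $d_1=d-d_0$ uncoupled variables, which we call the reservoir. With $h=1/(4\varsigma\sqrt n)$, define
$$H=(I-M)\oplus I_{d_1},\qquad \bar g=\Big(hg,\ \frac{1-hm_0}{d_1}\mathbf1\Big),$$
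and relabel so that $z$ is coordinate $d$. For $n\ge CS^2$ with $C$ large,
$$\|\bar g-\mathbf1/d\|\le h\|g\|+\frac{hm_0}{\sqrt{d_1}}+\sqrt{\frac{d_0}{d\,d_1}}\le\frac\gamma{10\sqrt d}.$$
Lemma 3 thus turns every parameter in either prior into a model in $\mathcal P$.

The minimizer of $\frac12w^\top Hw-\bar g^\top w$ over the nonnegative orthant is $w^\circ=(hx,hz,(1-hm_0)\mathbf1/d_1)$. Let $e=\mathbf1^\top w^\circ-1$. Subtract $e/d_1$ from every reservoir coordinate. The result lies in $\Delta$, because the other coordinates have total mass at most $Cd/\sqrt n\le1$. The objective increases by exactly $e^2/(2d_1)$. The last claim of Lemma 1 now gives $\|w^\star-w^\circ\|\le|e|\sqrt{2/d_1}$.

By (2), $|e|/h\le|\mathbf1^\top x^0-m_0|+(1+\sqrt{d_0})z$. Consequently,
$$|w_T^\star/h-z|\le O_P(\sqrt{N_q})+z/10 .$$
Since $\sqrt{N_q}=o(\Gamma)$, equation (7) shows that, with probability tending to one,
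$$w_T^\star\ge\tfrac34h\Gamma\ \text{ if }b=+1,\qquad w_T^\star\le\tfrac14h\Gamma\ \text{ if }b=-1. \tag{8}$$

### B.5 Reduction to Testing

By (6), the two mixture laws of $Y=\bar g+Z/(4\sqrt n)$ are within $2p\delta_q=o(1)$ in total variation. We show that $Y$ can generate the regression data.

Draw the target design $X$. Let $X_1$ be its first $d$ columns, and put $A=X_1H^{-1/2}$. By (F2), $\|A\|^2\le16n$ except with probability at most $e^{-n/2}$. On this event,
$$X\theta_0+AY+\big(I-AA^\top/(16n)\big)^{1/2}Z'$$
has the law of the target responses given $X$ and $\bar g$. The source data and all $\Sigma_s,\sigma_s,\theta_s^\circ$ do not depend on $\bar g$. The two mixture laws of everything available to the estimator are therefore within $o(1)$ in total variation.

Comparing an estimator with $h\Gamma/2$ gives a test whose two error probabilities sum to at least $1-o(1)$. By (8), under one of the priors the estimator errs by at least $h\Gamma/4$ with probability at least $1/2-o(1)$. Together with (7), this proves the lower bound for all large $S$.

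For bounded $S$, apply Lemma 3 with $H=I$ and $g=\mathbf1/d\pm(e_d-e_1)/(4\sqrt n)$. Here $w^\star=g$, and the Kullback–Leibler divergence between the two data laws is $1/4$. The same testing argument gives $\mathfrak M\ge c/\sqrt n$. ∎

## C Proof of the Upper Bound in Theorem 1

For bounded $S$, the bound follows from Lemma 2. Assume that $S$ is large, and set
$$\ell=\log^*S,\qquad \Lambda=\gamma^{-\ell},\qquad m=\lfloor n/3\rfloor .$$
Take three disjoint parts of size $m$ from every domain. Let $\mathcal F$ be generated by the first parts.

### C.1 Pilot Estimates

Run AdaST on the first parts to obtain $w^0$ and $\widehat G$. Define
$$g=P\overline Hw^0,\qquad A=I+P(\overline H-I)P .$$
Obtain $\widetilde A$ by truncating the eigenvalues of $I+P(\widehat G-I)P$ to $[1-\gamma,1+\gamma]$. By Weyl's inequality, truncation at most doubles the operator-norm error. Since $P\widehat GP=P\widehat HP$, Lemma 2 gives
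$$\mathbb E\|w^0-w^\star\|^2+\mathbb E\|\widetilde A-A\|^2\le Cd/n. \tag{9}$$

The map
$$\Phi(w)=\Pi\big(w-\widetilde A(w-w^0)-g\big)$$
is a $\gamma$-contraction on $\mathbb R^d$. Its fixed point $\overline w$ minimizes $\frac12(w-w^0)^\top\widetilde A(w-w^0)+g^\top w$ on $\Delta$. At $w^\star$, the projected gradients of this objective and of $\frac12w^\top\overline Hw$ differ by $P(\widetilde A-A)(w^\star-w^0)$. Lemma 1 and (9) yield
$$\mathbb E\|\overline w-w^\star\|\le Cd/n. \tag{10}$$

### C.2 A Gaussian Observation of the Gradient

We construct a statistic $Y$ such that, for a constant $C_2$,
$$\mathbb E\,\operatorname{TV}\Big(\mathcal L(Y\mid\mathcal F),\ \mathcal N\big(g,\tfrac{C_2+\Lambda^4}{m}I\big)\Big)\le\frac C{\Lambda^2}. \tag{11}$$

Refit all $d$ predictors on the second parts, and let $\Xi$ be their matrix of errors. On the third target part, their residual vectors are $r_i=r_i^\circ+\Xi^\top x_i$, where $r_i^\circ=Q^\top x_i-\varepsilon_i\mathbf1$. Put
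$$\check g=\frac1m\sum_i(r_i^\top w^0)Pr_i .$$
With $\psi_i=(r_i^\circ)^\top w^0$, we have $\check g=T_1+T_2+T_3$, where
$$T_1=\frac1m\sum_i\psi_iPr_i^\circ,\qquad T_2=\frac1m\sum_i\psi_iP\Xi^\top x_i,\qquad T_3=\frac1m\sum_i(x_i^\top\Xi w^0)P(Q+\Xi)^\top x_i .$$
We analyze these terms conditionally on $\mathcal F$.

*The first term.* The variance of $\psi_i$ is $v=(w^0)^\top\overline Hw^0+\sigma_T^2\in(0,2+\kappa^2]$, and $\mathbb E[\psi_iPr_i^\circ]=g$. Gaussian regression of $Pr_i^\circ$ on $\psi_i$ gives
$$T_1=\chi g+\sqrt{\chi/m}\,\zeta ,$$
where $m\chi\sim\chi_m^2$ and $\zeta\sim\mathcal N(0,vP\overline HP-gg^\top)$ are independent. Since $\|g\|\le2$ and $d\le m$, the vector $\sqrt m(T_1-g)$ is within mean distance $C$ of $\zeta+Z_0g\sim\mathcal N(0,vP\overline HP)$, where $Z_0$ is an independent scalar.

*The second term.* Given $\Xi$, its mean is $P\Xi^\top\Sigma_TQw^0$, and its total variance is at most $C\|\Xi\|_F^2/m$. Put $a_s=U_s^\top\Sigma_TQw^0$ and $\omega_s=a_s^\top\Psi_sa_s\le C$, with $\Psi_s$ as in the proof of Lemma 2. The coordinates of $\Xi^\top\Sigma_TQw^0$ are independent. By (F3), coordinate $s$ has the law of $\sqrt{\omega_s}Z_s/\sqrt{\chi^2_{m-k+1}}$, with independent numerator and denominator. Hence $\sqrt m\,T_2$ is within mean distance $C\sqrt{d/m}$ of an $\mathcal N(0,P\operatorname{diag}(\omega)P)$ vector. This vector can be chosen independent of the third part, and thus of $T_1$.

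*The third term.* Given $\Xi$, its root mean square norm is at most $C(1+\sqrt{d/m})(1+\|\Xi\|)\|\Xi w^0\|$. Convexity gives $\mathbb E\|\Xi w^0\|^2\le\sum_sw_s^0\,\mathbb E\|\xi_s\|^2\le C/m$. Therefore $\mathbb E\|\sqrt m\,T_3\|\le C$.

Together, these bounds couple $\sqrt m(\check g-g)$ within mean distance $C$ to a vector with conditional law $\mathcal N(0,\Omega)$, where
$$\Omega=P\big(vA+\operatorname{diag}(\omega)\big)P .$$

We estimate $\Omega$ from the first parts.

- Estimate $v$ by $(w^0)^\top\widehat Gw^0$, truncated to $[0,2+\kappa^2]$. By Lemma 2, the result $\widetilde v$ has mean squared error at most $Cd/n$.
- The matrix $m^{-1}\sum_iU_s^\top x_i\widehat r_i^\top$ estimates $U_s^\top\Sigma_TQ$ with mean squared Frobenius error at most $Cd/n$, since each column contributes at most $C/n$. Multiplying by $w^0$ gives $\widetilde a_s$ with $\mathbb E\|\widetilde a_s-a_s\|^2\le Cd/n$.
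- Let $\widetilde\Psi_s$ be the residual mean square in domain $s$ times the inverse sample second moment of $U_s^\top x$. Then $\mathbb E\min\{1,\|\widetilde\Psi_s-\Psi_s\|^2\}\le C/n$.
- Truncate $\widetilde a_s^\top\widetilde\Psi_s\widetilde a_s$ at the constant bound for $\omega_s$. The result satisfies $\mathbb E(\widetilde\omega_s-\omega_s)^2\le Cd/n$.

Thus $\widetilde\Omega=P(\widetilde v\widetilde A+\operatorname{diag}(\widetilde\omega))P$ satisfies $\mathbb E\|\widetilde\Omega-\Omega\|_F\le Cd/\sqrt n\le C$. Choose $C_2$ so that $\Omega,\widetilde\Omega\preceq(C_2-1)I$ always, and set
$$Y=\check g+m^{-1/2}\big((C_2I-\widetilde\Omega)^{1/2}Z'+\Lambda^2Z''\big).$$

The matrix square root is $\frac12$-Lipschitz in Frobenius norm on matrices $\succeq I$. Apart from the term $\Lambda^2Z''$, the vector $\sqrt m(Y-g)$ is therefore within mean distance $C$ of a vector with conditional law $\mathcal N(0,C_2I)$. Since $\operatorname{TV}(\mathcal N(a,\Lambda^4I),\mathcal N(a',\Lambda^4I))\le\|a-a'\|/\Lambda^2$, we obtain (11).

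### C.3 Iterating the Simulation

First suppose that $Y$ has exactly the conditional Gaussian law in (11). Put
$$\epsilon=\frac1{\Lambda\sqrt m},\qquad s_0^2=\frac{\ell(C_2+\Lambda^4)}m,\qquad s_{t+1}=C_1\epsilon\exp(8s_t^2/\epsilon^2),\qquad q=\ell-\log^*\ell-4 .$$
For independent $Z_0,\dots,Z_{\ell-1}$ with average $\overline Z$, the vectors $Y_t=Y+s_0(Z_t-\overline Z)$ are conditionally independent with law $\mathcal N(g,s_0^2I)$.

Start from $X_0=w^0+s_0Z$. Suppose that, given $\mathcal F$, the statistic $X_t$ has the law of $w^t+s_tZ$ for some random $w^t$ independent of $Z$. Form
$$(I-\widetilde A)X_t+\widetilde Aw^0-Y_t .$$
This is $w^t-\widetilde A(w^t-w^0)-g$ plus independent Gaussian noise with known covariance at most $2s_t^2I$. Add noise to make the covariance exactly $2s_t^2I$, and apply Lemma 6. The output $X_{t+1}$ has the same form as $X_t$, with
$$\mathbb E\|w^{t+1}-\Phi(w^t)\|^2\le C\big(\epsilon^2d+s_{t+1}^2\sqrt d\log d\big). \tag{12}$$

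To bound the noise, set $\varrho_t=(s_t/\epsilon)^3$. This sequence is increasing, and $\ell\le\varrho_0\le e^{C\ell}$. For large $S$,
$$\varrho_0\le2^{2^\ell}\le\operatorname{tow}(\log^*\ell+2),\qquad \varrho_{t+1}=C_1^3\exp(24\varrho_t^{2/3})\le2^{\varrho_t}.$$
Hence $\varrho_q\le\operatorname{tow}(\ell-2)<\log_2S$. It follows that $s_q\le\epsilon\log_2S$, and the right side of (12) is at most $C\epsilon^2d$ for all $t<q$.

Contraction now gives
$$\mathbb E\|w^{t+1}-\overline w\|\le\gamma\,\mathbb E\|w^t-\overline w\|+C\epsilon\sqrt d .$$
Using (9) and (10), the target coordinate of $X_q$ satisfies
$$\mathbb E|X_{q,T}-w_T^\star|\le s_q+C\gamma^q\sqrt{d/n}+C\epsilon\sqrt d+Cd/n\le C\gamma^q\sqrt{d/n}.$$

Define $\widetilde w_T$ by truncating $X_{q,T}$ to $[w_T^0-\rho,\ w_T^0+\rho]$, where $\rho=\Lambda\sqrt{d/n}$. By (9), truncation increases the expected error by at most
$$\mathbb E(|w_T^0-w_T^\star|-\rho)_+\le\frac{\mathbb E|w_T^0-w_T^\star|^2}{4\rho}\le\frac C\Lambda\sqrt{\frac dn}.$$

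Finally, run the same procedure with the actual statistic $Y$. Given $\mathcal F$, the loss lies in an interval of length $2\rho$. By (11), its expectation changes by at most $C\rho/\Lambda^2=C\Lambda^{-1}\sqrt{d/n}$. Since $\Lambda^{-1}\le\gamma^q$, the upper bound follows. ∎

## D Worst-Case Error of the AdaST Weight

The upper bound is contained in Lemma 2. For bounded $S$, the lower bound follows from Appendix B.5. Assume that $S$ is large.

Choose a set $\mathcal B$ of $p=\lfloor\gamma^2d/2000\rfloor$ sources, and put $a=\mathbf1_{\mathcal B}/\sqrt p$. Let $\mathcal R$ contain the remaining $d_1\ge d/2$ sources. Apply Lemma 3 with
$$H=I-\frac\gamma{10}(ae_d^\top+e_da^\top),\qquad g=\mathbf1_{\mathcal R}/d_1 .$$
Since $Hg=g\in\Delta$, we have $w^\star=g$ and $w_T^\star=0$.

On $\Delta$, the vectors $\overline Hw$ and $Hw-g$ differ by a multiple of $\mathbf1$. Put $\zeta=\widehat g-(\widehat H-\overline H)\widehat w$. The first-order conditions show that $\widehat w$ minimizes $\frac12w^\top Hw-(g+\zeta)^\top w$ on $\Delta$. Hence $\|\widehat w-g\|\le2\|\zeta\|$ and, for some scalar $\tau$,
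$$\widehat w=\big(g+\zeta+(I-H)\widehat w-\tau\mathbf1\big)_+ . \tag{13}$$

We next show that $\zeta$ is nearly Gaussian. Lemma 2 and $n\ge CS^2$ give $\|\widehat w\|=O_P(d^{-1/2})$, so $\|(\widehat H-\overline H)\widehat w\|=O_P(n^{-1/2})$. Let $Q_1$ be the first $d$ rows of $Q$. Conditioning on the target noise gives
$$\widehat g=n^{-1/2}\widehat\sigma\,Q_1^\top Z+O_P(\sqrt d/n),\qquad \widehat\sigma=1+O_P(n^{-1/2}).$$
The matrix $Q_1-I$ has rank at most three and norm at most $0.21$. Therefore $\|\sqrt n\,\zeta-Z\|=O_P(1)$.

With probability tending to one, $\|\zeta\|\le2\sqrt{d/n}$. On this event, at most $16d_1^2d/n\le d_1/2$ coordinates of $\widehat w$ in $\mathcal R$ vanish. At every other coordinate in $\mathcal R$, equation (13) gives $\tau=\zeta_s-(\widehat w_s-g_s)$. Thus $|\tau|\sqrt{d_1/2}\le3\|\zeta\|$, and $|\tau|\le12/\sqrt n$.

The entries of $I-H$ are nonnegative, so (13) gives $\widehat w_s\ge(\zeta_s-\tau)_+$ for $s\in\mathcal B$. Applying (13) to the target coordinate yields
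$$\sqrt n\,\widehat w_T\ge\frac\gamma{10\sqrt p}\sum_{s\in\mathcal B}(Z_s-12)_+-O_P(1).$$
By the law of large numbers, the right side is at least $c\sqrt S$ with probability tending to one. Hence $\mathbb E|\widehat w_T-w_T^\star|\ge c\sqrt{S/n}$, which completes the proof of Theorem 1. ∎
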